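# The Exact Reach of a Bank of Slow Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Baldi and Hornik proved that oscillators with frequencies in any fixed band can approximate every continuous trajectory, and left open how the mixing coefficients scale with the band. We determine the asymptotically exact tradeoff between the number of oscillators, the width of the band, and the size of the coefficients. These three resources define a critical frequency through a linear program. Below it, a suitable bank reproduces all band-limited trajectories with exponentially small error. Above it, every bank fails almost completely on some trajectory. We solve the program in closed form for targets at least 1.82 times faster than the band. We also obtain exact error constants for smooth trajectories, including the case of a fixed band with frequencies adapted to the target.

## 1 INTRODUCTION: THE COST OF UNIVERSAL APPROXIMATION

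Theorem 1 of Baldi and Hornik [3] states that sums $\sum\alpha_ke^{2\pi i\lambda_kt}$ with $a\le\lambda_k\le b$ are dense in $C[0,T]$. Density does not say how many oscillators are needed, where to put their frequencies, or how large the coefficients must be. We answer these questions together, with matching upper and lower bounds.

After removing the central frequency and rescaling time, we may work on $I=[-1,1]$ with angular frequencies in $[-\Omega,\Omega]$, where $\Omega=\pi(b-a)T/2$. An oscillator with adjustable amplitude and phase supplies a pair of frequencies $\pm\lambda$. A *bank* is thus a set $\Lambda\subset[0,\Omega]$ of at most $n$ points, and its *outputs* are

$$g(t)=\sum_{\lambda\in\Lambda}\left(\alpha_\lambda e^{i\lambda t}+\alpha'_\lambda e^{-i\lambda t}\right).\tag{1}$$

The *cost* of an output is $\sum(|\alpha_\lambda|+|\alpha'_\lambda|)$. We allow a finite budget $M\ge1$.

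The next section reviews three earlier approaches. In each, $N$ is the highest frequency to be imitated and $\omega=\Omega/N$. The case $\omega\ge1$ is governed by the classical Nyquist count $n\sim N/\pi$ [11], so our concern is $\omega<1$.

## 2 THREE EARLIER APPROACHES

### 2.1 POLYNOMIALS AND SUPEROSCILLATIONS

The construction in [3] lets the frequencies coalesce, so that the bank imitates polynomials. This uses $n\sim N/2$ oscillators and takes no advantage of the width of the band. The imitation of fast signals by slow ones is also studied as superoscillation [4]. Its energy cost is known to grow exponentially with the number of fast oscillations [8]. Explicit error bounds for the standard superoscillating sequence were recently given in [6], with a number of terms at least quadratic in the target frequency.

### 2.2 EQUALLY SPACED FREQUENCIES

Equally spaced frequencies give Fourier extensions. In our notation, the resolution bound of Adcock and Huybrechs [1] is $n\sim N\omega/(2\arcsin\omega)$, with unrestricted coefficients. We shall see that this is not optimal.

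### 2.3 PROLATE FUNCTIONS

If the whole band is available, the mean-square problem is diagonalized by prolate spheroidal functions. Bonami and Karoui [5] describe the decay of their eigenvalues by elliptic integrals. Those integrals also appear at one end of our tradeoff curve, where the budget is minimal, and we claim no novelty for their form. The eigenvalues do not, however, identify the best $n$ frequencies for a given budget. That requires a lower bound over all configurations, including tightly clustered ones.

## 3 CRITICAL FREQUENCY AND OPTIMAL APPROXIMATION

For $\operatorname{Re}\zeta\ge0$ and $a>0$, define the Green kernel and potential

$$G(\zeta,a)=\log\left|\frac{\zeta+a}{\zeta-a}\right|,\qquad U^\mu(\zeta)=\int G(\zeta,a)\,d\mu(a).$$

Let $0<\omega<1$, $\beta=\sqrt{1-\omega^2}$ and $\ell\ge0$. Call a positive measure $\mu$ on $[\beta,1]$ *admissible* if

$$x\le U^\mu(x)\le x+\ell\qquad(0<x\le1).\tag{2}$$

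Let $\nu(\omega,\ell)$ be the infimum of the masses of admissible measures, or $\infty$ if there are none. It is nonincreasing in both arguments. The *critical frequency* is

$$N_*=\sup\left\{N>\Omega:\ N\,\nu\!\left(\frac\Omega N,\frac{\log M}{N}\right)\le n\right\},\tag{3}$$

with $N_*=\Omega$ if the set is empty.

Let $\mathcal B_p(W)$ be the set of functions with spectrum in $[-W,W]$ and $\|f\|_{L^p(\mathbb R)}\le1$. Errors are measured in $L^p(I)$, so the zero output already has error at most 1.

**Theorem 1** *Let $0<\epsilon<1/2$ and $1\le p\le\infty$. There are $c,N_0>0$ such that the following hold for all $n,\Omega,M$ with $N_*\ge\max(N_0,(1+\epsilon)\Omega)$.*

*(a) Some bank approximates every $f\in\mathcal B_p((1-\epsilon)N_*)$ with error at most $e^{-cN_*}$ and cost at most $Me^{-cN_*}$.*

*(b) For every bank, some $f\in\mathcal B_p((1+\epsilon)N_*)$ has distance at least $1-\epsilon$ from all outputs of cost at most $Me^{\sqrt{N_*}}$.*

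To evaluate $\nu$, let $\mathsf K(k)$ and $\mathsf E(k)$ be the complete elliptic integrals of modulus $k$, and put

$$\Phi(\omega)=\int_\omega^1\sqrt{\frac{1-s^2}{s^2-\omega^2}}\,ds=\mathsf K(\beta)-\mathsf E(\beta).$$

This function is decreasing, is at most $\log(2/\omega)$, and is asymptotic to $\log(1/\omega)$ as $\omega\to0$.

**Theorem 2** *We have $\nu(\omega,\ell)<\infty$ if and only if $\ell\ge\Phi(\omega)$. In that case $\beta/2\le\nu\le\mathsf E(\omega)/\pi<1/2$. If also $\beta\operatorname{artanh}\beta\ge1$, which holds for $\omega\le0.552$, then*

$$\nu(\omega,\ell)=\frac{\beta}{\pi k}\,\mathsf E\big(\sqrt{1-k^2}\big),\quad\text{where } k\in[\beta,1)\text{ solves }\ \ell=\frac\beta k\big(\mathsf K(k)-\mathsf E(k)\big).$$

For example, doubling the band ($\omega=1/2$) requires $\log M$ to be at least about $0.945N$. At that budget the optimal bank has about $0.467N$ oscillators. As the budget grows, this number falls to about $0.433N$, whereas the bound for equal spacing is about $0.477N$.

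Let $N_M\ge\Omega$ solve $N\Phi(\Omega/N)=\log M$. Theorem 2 gives

$$\min(2n,N_M)\le N_*\le\min\big(\sqrt{4n^2+\Omega^2},\,N_M\big).\tag{4}$$

The same frequency governs smooth targets. For an integer $r\ge1$, let $\mathcal S^r_p$ be the Sobolev class on $I$ defined by $\|f\|_p\le1$ and $\|f^{(r)}\|_p\le1$. Let $\mathcal E_{r,p}$ be the worst-case error on this class with budget $M$, minimized over banks. Write $K_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}\le\pi/2$ for Favard's constant.

**Theorem 3** *Let $n,\Omega,M$ vary so that $N_*\to\infty$ and $\limsup\Omega/N_*<1$. Then*

$$N_*^r\,\mathcal E_{r,2}\to1,\qquad 1-o(1)\le N_*^r\,\mathcal E_{r,\infty}\le K_r+o(1).$$

*If $\Omega=o(N_*)$ or $N_*=N_M$, then $N_*^r\,\mathcal E_{r,\infty}\to K_r$. This last limit is unchanged if the frequencies may depend on the target.*

In particular, fix the band, let $\eta\to0$, and put $N=(K_r/\eta)^{1/r}$. The resources necessary and sufficient for uniform error $\eta$ on $\mathcal S_\infty^r$ are

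$$n\sim N/2,\qquad\log M\sim N\log(N/\Omega).$$

This answers the scaling question of [3]. It also implies the density theorem proved there, because smooth functions are dense in $C(I)$.

We prove Theorem 2 first. The proof of Theorem 1 uses classical devices: Blaschke products as in the theory of widths [9], discretization of potentials [12], and selection by maximal determinants in the manner of Fekete and Auerbach.

Two facts will be used repeatedly. The first is the *domination principle* [10]. Suppose $\mu$ has compact support in the open right half-plane, and on that support $U^\mu$ is bounded and at most $v$, where $v\ge0$ is superharmonic in the half-plane. Then $U^\mu\le v$ throughout the half-plane.

The second is that, for $z=x+iy$ and $R>0$,

$$z^2+\zeta^2=R^2,\quad\operatorname{Re}\zeta\ge0\quad\Longrightarrow\quad|y|\le\operatorname{Re}\zeta\le\sqrt{R^2+y^2}.\tag{5}$$

This follows from $2(\operatorname{Re}\zeta)^2=|R^2-z^2|+R^2-x^2+y^2$.

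We write $\hat\sigma(\lambda)=\int e^{i\lambda t}d\sigma(t)$. Constants $c,C>0$ may change from line to line.

### 3.1 SOLVING THE LINEAR PROGRAM

Dividing Eq. 2 by $x$ and letting $x\to0$ gives

$$2\int\frac{d\mu(a)}a\ge1.\tag{6}$$

Hence $\nu\ge\beta/2$. For $\beta<b\le1$, consider

$$d\mu_b=\frac{a^2\,da}{\pi\sqrt{(a^2-\beta^2)(b^2-a^2)}}\qquad(\beta<a<b).$$

Its mass is $b\,\mathsf E(\sqrt{1-k^2})/\pi$, where $k=\beta/b$. We have $(U^{\mu_b})'(x)=\int2a(a^2-x^2)^{-1}d\mu_b$, as a principal value on the support. The Cauchy transform of the arcsine law, in the variable $a^2$, gives

$$(U^{\mu_b})'(x)-1=\pm\frac{x^2}{\sqrt{(\beta^2-x^2)(b^2-x^2)}},$$

with the plus sign for $x<\beta$ and the minus sign for $x>b$. On $(\beta,b)$ the left side is zero.

Thus equality holds in Eq. 6. The function $U^{\mu_b}(x)-x$ rises from 0 to $\ell_b=b(\mathsf K(k)-\mathsf E(k))$, stays constant on $[\beta,b]$, and then decreases.

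Taking $b=1$ gives an admissible measure of mass $\mathsf E(\omega)/\pi$ whenever $\ell\ge\Phi(\omega)$. If $\mu$ were admissible with $\ell<\Phi(\omega)$, then $U^\mu\le\gamma U^{\mu_1}$ on $[\beta,1]$, where $\gamma=(1+\ell)/(1+\Phi(\omega))<1$. By domination the same inequality would hold near 0, contradicting Eq. 6.

Now let $\ell\ge\Phi(\omega)$ and $\beta\operatorname{artanh}\beta\ge1$. Since $\ell_b$ increases from $\Phi(\omega)$ to $\infty$ as $b\downarrow\beta$, we may choose $b$ with $\ell_b=\ell$. Then $\mu_b$ is admissible, because

$$U^{\mu_b}(1)=2\int\operatorname{artanh}a\,d\mu_b\ge\beta\operatorname{artanh}\beta\cdot2\int\frac{d\mu_b}a\ge1.$$

To prove optimality, put

$$d\tau=\frac1{\pi a^2}\sqrt{\frac{b^2-a^2}{a^2-\beta^2}}\,da\quad(\beta<a<b),\qquad v(x)=\frac b{\beta x}-U^\tau(x).$$

The same transform gives $v'=0$ on $(\beta,b)$ and $v'=-x^{-2}\sqrt{(x^2-b^2)/(x^2-\beta^2)}$ for $x>b$. Since $v(\infty)=0$, the function $v$ equals a constant $v_0>0$ on $[\beta,b]$ and is smaller beyond $b$. By symmetry of $G$, every admissible $\mu$ satisfies

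$$v_0\|\mu\|\ge\int v\,d\mu=\frac b\beta\int\frac{d\mu}a-\int U^\mu d\tau\ge\frac b{2\beta}-\int(a+\ell)\,d\tau.$$

Equality holds throughout for $\mu_b$. This proves Theorem 2.

### 3.2 CONSTRUCTING THE BANK

Put $\delta=\epsilon/10$, $N=(1-\delta)N_*$, $\omega=\Omega/N$ and $\ell=(\log M)/N$. Then $\omega\le(1+\epsilon/2)^{-1}$. By monotonicity of $\nu$ and Theorem 2, there is an admissible $\mu$ of mass at most $\min(n/N,1/2)$, and $\ell\ge\ell_0$ for some $\ell_0(\epsilon)\in(0,1]$. By Eq. 2, $\mu$ has no atoms. Set

$$N_1=(1-\delta)N,\qquad W=N_1-\delta\ell_0N,\qquad q=\lfloor N_1\|\mu\|\rfloor\le n.$$

For $1\le j\le q$, let $a_j\ge\beta$ be the least point with $\mu([\beta,a_j])=(j-1)/N_1$. The bank consists of the frequencies

$$\lambda_j=Ws_j,\qquad s_j=\sqrt{1-a_j^2}\in(0,\omega].$$

Let $B(\zeta)=\prod_j(\zeta-a_j)/(\zeta+a_j)$, and let $B_k$ be this product without its $k$-th factor.

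We first estimate $B_k$ at its own node. The function $G(a_k,\cdot)$ decreases away from $a_k$ on both sides. The nodes divide $[\beta,1]$ into cells of mass at least $1/N_1$. Compare each other node, and the endpoint 1, with the adjacent cell on the side of $a_k$. This gives

$$\sum_{j\ne k}G(a_k,a_j)+G(a_k,1)\le N_1U^\mu(a_k)\le N_1(a_k+\ell).$$

Since $G(a_k,1)\ge\log(1/s_k)$, it follows that

$$\frac{e^{-Wa_k}}{s_k|B_k(a_k)|}\le e^{\delta\ell_0N+\ell N_1}\le M.\tag{7}$$

Next we bound $B_k$ on $(0,1]$. The function $U^\mu(\zeta)-\operatorname{Re}\zeta+|\operatorname{Im}\sqrt{1-\zeta^2}|$ is harmonic in the right half-plane slit along $(0,1]$. It is bounded below by Eq. 5, lower semicontinuous, and nonnegative on the boundary. It is therefore nonnegative, and in particular $U^\mu(x+iN^{-2})\ge x-1/N$ for $0<x\le1$.

The function $G(x+iN^{-2},\cdot)$ is nonnegative, unimodal, at most $C\log N$, and at most $G(x,\cdot)$. The distribution functions of $N_1\mu$ and of the nodes differ by at most 1. Integration by parts gives $\sum_{j\ne k}G(x,a_j)\ge N_1x-C\log N$. For large $N$, we obtain

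$$e^{Wx}|B(x)|\le e^{Wx}|B_k(x)|\le e^{-cN}\qquad(\delta\le x\le1).\tag{8}$$

Let $H$ be analytic and bounded on the closed right half-plane. Integrating $2xH(\zeta)/(B(\zeta)(\zeta^2-x^2))$ along the imaginary axis, and using $4xa_k\le(x+a_k)^2$ in the residues, gives

$$|H(x)|\le|B(x)|\sup|H|+\sum_k\frac{|B_k(x)|}{|B_k(a_k)|}|H(a_k)|.$$

Given a complex measure $\sigma$ on $I$, apply this to $H(\zeta)=e^{-W\zeta}F(\sqrt{1-\zeta^2})$, where $F$ is either of the even entire functions

$$\int\cos(Wzt)\,d\sigma(t),\qquad\int\frac{\sin(Wzt)}z\,d\sigma(t).$$

By Eq. 5, $\sup|H|\le N\|\sigma\|$ in both cases. Use Eqs. 7 and 8, and absorb powers of $N$ into the exponential. For all real $|\xi|\le(1-\delta)W$ we get

$$|\hat\sigma(\xi)|\le e^{-cN}\Big(\|\sigma\|+M\max_{k,\pm}|\hat\sigma(\pm\lambda_k)|\Big).\tag{9}$$

This range includes $|\xi|\le(1-\epsilon/2)N_*$.

Now let $f\in\mathcal B_p((1-\epsilon)N_*)$. Nikolskii's inequality gives $|f|\le CN$ on $\mathbb R$. Let $\chi$ be the convolution of $1_{[-2,2]}$ with the probability density proportional to $(\sin(2t)/(2t))^{2m}$, where $m=\lfloor\epsilon N_*/8\rfloor$. Then $|\chi-1|\le e^{-cN}$ on $I$. By Plancherel's theorem, $f\chi$ is a superposition of tones $e^{i\xi t}$ with $|\xi|\le(1-\epsilon/2)N_*$ and total weight at most $CN^{3/2}$. Hence Eq. 9, with a smaller $c$, also bounds $|\int f\chi\,d\sigma|$.

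The right side of Eq. 9 is the support function of a closed convex subset of $C(I)$, namely the functions within $e^{-cN}$ of an output of cost at most $Me^{-cN}$. By the Hahn–Banach theorem, $f\chi$ belongs to this set. This proves Theorem 1(a).

### 3.3 NO BANK DOES BETTER

Suppose (b) fails for a sequence of parameters and banks with $N_*\to\infty$. We pass to subsequences freely. Put

$$N=(1+\epsilon/2)N_*,\quad\omega=\Omega/N\le(1+\epsilon)^{-1},\quad\ell=(\log M)/N,\quad M'=N^2Me^{\sqrt N}.$$

We shall construct a function that is nearly orthogonal to the bank and concentrated near one frequency in $[-N,N]$.

**Step 1: removing redundant oscillators.** Write $e_s(t)=\cos(Nst)$. For $S\subset\Lambda/N$, let $V(S)$ be the supremum of $|\det(\int e_s\,d\sigma_j)|$ over $|S|$ measures $\sigma_j$ on $I$ of norm at most 1. Put $V(\emptyset)=1$. If $s\notin S$ and $d$ is the uniform distance from $e_s$ to the span of $\{e_{s'}:s'\in S\}$, then

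$$d\,V(S)\le V(S\cup\{s\})\le(|S|+1)\,d\,V(S).$$

The first inequality follows from Hahn–Banach, and the second from a column expansion.

Choose $S$ to maximize $M'^{|S|}V(S)$. Every discarded cosine is then within $1/M'$ of the span of the retained ones. Every retained cosine is at distance at least $1/(|S|M')$ from the span of the other retained ones.

For $R\ge1$ put $a_s=\sqrt{R^2-s^2}$. Given $s\in S$, take a measure $\sigma$ of norm 1 that annihilates the other retained cosines and satisfies $|\int e_s\,d\sigma|\ge1/(|S|M')$. By Eq. 5, the function

$$e^{-N\zeta}\int\cos\big(Nt\sqrt{R^2-\zeta^2}\big)\,d\sigma(t)$$

is bounded by 1 in the right half-plane. Dividing by the Blaschke factors of its zeros $a_{s'}$ gives

$$\sum_{s'\in S\setminus\{s\}}G(a_s,a_{s'})\le N(a_s+\ell)+o(N)+\log|S|.\tag{10}$$

For $R=1$ each summand is at least $G(\beta,1)\ge2\log(1/\omega)$. For nonempty $S$ we therefore have

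$$2(|S|-1)\log(1/\omega)\le N(1+\ell)+o(N)+\log|S|.\tag{11}$$

It follows that $|S|=O(N)$. This is clear if $n\le N$. If $n>N$, then $N>N_*$ and Theorem 2 force $\ell<\Phi(\omega)\le\log(2/\omega)$, and Eq. 11 applies.

**Step 2: a comparison function.** Put $N'=N-2\sqrt N$. Choose the least $R\ge1$ such that

$$2\sum_{s\in S}1/a_s\le N'.\tag{12}$$

Then $R=O(1)$, and equality holds if $R>1$. With $\zeta=\sqrt{R^2-z^2}$ and $\operatorname{Re}\zeta\ge0$, define

$$u(z)=N'\operatorname{Re}\zeta-\sum_{s\in S}G(\zeta,a_s)=\log|P(z)|+w(z),\tag{13}$$

where

$$P(z)=\prod_{s\in S}(z^2-s^2),\qquad w(z)=N'\operatorname{Re}\zeta-2\sum_{s\in S}\log|a_s+\zeta|.$$

For real $|x|\ge R$ we have $u(x)=0$. For $1\le|x|<R$ we have $0<\zeta<a_s$ and $G(\zeta,a_s)\ge2\zeta/a_s$, so equality in Eq. 12 gives $u(x)\le0$.

Moving from $x+i0$ to $x+i/N$ changes $\zeta$ by $O(N^{-1/2})$, uniformly in $x$. For $|x|\ge1$, the value of $\zeta$ stays a fixed distance from all $a_s$, so the gradient of $u$ in $\zeta$ is $O(N)$. Hence

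$$u(x+i/N)\le C\sqrt N\qquad(|x|\ge1).\tag{14}$$

**Step 3: the comparison function is large somewhere.** We claim that, along a subsequence,

$$\sup_x u(x+i/N)\ge cN.\tag{15}$$

Suppose not. The function $u-N'y$ is harmonic and bounded above in the upper half-plane, so $u(x+iy)\le N'y+o(N)$ for $y\ge1/N$. Pass to limits

$$R\to\bar R,\qquad\omega\to\bar\omega,\qquad\ell\to\bar\ell\in[0,\infty],\qquad N^{-1}\sum_{s\in S}\delta_{a_s}\to\bar\mu.$$

For $y>0$ and $\zeta=\sqrt{\bar R^2-z^2}$ we obtain $\operatorname{Re}\zeta-U^{\bar\mu}(\zeta)\le y$. As in Eq. 13, the left side is a continuous function plus an integral of $\log|z^2-s^2|$. Since $|z^2-s^2|\ge|x^2-s^2|$, letting $y\downarrow0$ gives $U^{\bar\mu}(a)\ge a$ for $0<a\le\bar R$.

If $\bar\ell<\infty$, truncate $G$ in Eq. 10, pass to the limit, and remove the truncation. This gives $U^{\bar\mu}(a)\le a+\bar\ell$ on the support of $\bar\mu$, and by domination for all $a>0$.

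Let $\mu$ be the image of $\bar\mu/\bar R$ under $a\mapsto a/\bar R$. It is supported in $[\sqrt{1-\bar\omega^2},1]$, has mass at most $\lim|S|/N$, and satisfies Eq. 2 with $\bar\ell$.

Fix $\theta<1$ with $\theta N>N_*$. We show that $\theta N$ eventually belongs to the set in Eq. 3, which is a contradiction. At $\theta N$ the parameters are $\omega/\theta$ and $\ell/\theta$, and the allowed mass is $n/(\theta N)$. There are three cases.

- If $\bar\omega>0$ and $\bar\ell<\infty$, then $\mu$ itself is eventually admissible and has small enough mass.
- If $\bar\omega>0$ and $\bar\ell=\infty$, average the images of $\mu$ under $a\mapsto\rho a$ over $\rho\in[1-\delta,1]$. The average has bounded density, hence bounded potential. Each image has potential $U^\mu(x/\rho)$. This is at least $x$ for $x\le\rho$, and at least $U^\mu(1/(1-\delta))$ for $\rho<x\le1$. The latter tends to $U^\mu(1)\ge1$ as $\delta\to0$. For small fixed $\delta$, the average multiplied by $\theta^{-1/2}$ is therefore eventually admissible, with small enough mass.
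- If $\bar\omega=0$, then $\mu$ is a point mass at 1, of mass at least $1/2$ by Eq. 6. Thus $|S|\ge(1/2-o(1))N$, and Eq. 11 gives $\ell\ge(1-o(1))\log(1/\omega)$. Eventually $n/(\theta N)\ge1/2$ and $\ell/\theta\ge\Phi(\omega/\theta)$, so Theorem 2 applies.

This proves Eq. 15.

**Step 4: an entire function.** For $x\ge R$ put

$$\varphi(x)=N'\sqrt{x^2-R^2}-2\sum_{s\in S}\arctan\frac{\sqrt{x^2-R^2}}{a_s}.$$

By Eq. 12, $\varphi$ increases from 0 to $\infty$. Also $\varphi(x)\le N'x$. The function $w$ is continuous, is harmonic off the real rays $|x|\ge R$, and has normal derivative $\varphi'(|x|)$ on both sides of them. Hence

$$w(z)-w(0)=\frac1\pi\int_R^\infty\log|1-z^2/x^2|\,d\varphi(x).$$

Indeed, the right side minus the left is harmonic in $\mathbb C$, even, zero at 0, and bounded above by $O(1+|z|)$. It therefore vanishes.

Define $x_j$ by $\varphi(x_j)=j\pi$, and let $Q(z)=\prod_{j\ge1}(1-z^2/x_j^2)$. Since $x_j\ge j\pi/N'$, this product has exponential type at most $N'$. The counting function of the $x_j$ differs from $\varphi/\pi$ by at most 1. So $\big|\log|Q(z)|-w(z)+w(0)\big|$ is at most the total variation of $\log|1-z^2/x^2|$ over $x\ge1$.

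The latter function has at most two monotone pieces, because $|1-z^2/x^2|^2$ is quadratic in $x^{-2}$. For $\operatorname{Im}z=1/N$ it lies between $-\log(1+N|z|)$ and $\log(1+|z|^2)$. Its variation is then at most $2\log N+6\log(1+|z|)$.

Set

$$F(z)=e^{w(0)}P(z)Q(z)\left(\frac{\sin z}{z}\right)^6.$$

This function has type at most $N'+6$. On the line $\operatorname{Im}z=1/N$ we have $\log|F|\le u+C\log N$ everywhere, and $\log|F|\ge u-C\log N$ for $|\operatorname{Re}z|\le1$. By Eqs. 14 and 15, $|F|$ attains its maximum on this line at a point $x_0+i/N$ with $|x_0|\le1$. Normalize that maximum to 1. Symmetry and the three-lines theorem give $|F|\le1$ on $\mathbb R$.

**Step 5: the target.** Let $\psi$ be the Fourier transform of a smooth even probability density supported in $I$, and put $\lambda_0=Nx_0$. Define $h$ by

$$\hat h(\lambda)=F(\lambda/N)\,\psi\big((\lambda-\lambda_0)/\sqrt N\big).$$

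The right side has type at most 1 and decays rapidly on $\mathbb R$. So $h$ is smooth and supported in $I$. Since $|\hat h(\lambda_0+i)|\ge1$, we have $\|h\|_1\ge1/e$.

Because of the factor $P$, the function $h$ annihilates each retained cosine and its primitive vanishing at 0. Since $\sin\lambda t=\lambda\int_0^t\cos\lambda t'\,dt'$, Step 1 gives $|\hat h(\pm\lambda)|\le(1+N)\|h\|_1/M'$ for all $\lambda\in\Lambda$. Every output of cost at most $Me^{\sqrt{N_*}}$ therefore satisfies

$$\Big|\int gh\Big|\le2\|h\|_1/N.\tag{16}$$

Fix an even probability density $\kappa$ whose Fourier transform is smooth and supported in $[-1,1]$. Define $J$ by $\hat J(\lambda)=\hat\kappa(2(\lambda-\lambda_0)/(\epsilon N_*))$. Then $\|J\|_1=1$ and $|1-\hat J(\lambda)|\le C(\lambda-\lambda_0)^2/N^2$. Fourier inversion gives $\|h-J*h\|_\infty\le CN^{-1/2}$.

Let $p'$ be conjugate to $p$. Choose $f_0$ supported in $I$ with $\|f_0\|_p=1$ and $|\int f_0h|\ge\|h\|_{p'}-N^{-1/2}$. The function

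$$f(t)=\int f_0(t')J(t'-t)\,dt'$$

belongs to $\mathcal B_p((1+\epsilon)N_*)$ and satisfies $|\int fh|\ge\|h\|_{p'}-CN^{-1/2}$. Since $\|h\|_{p'}\ge\|h\|_1/2\ge1/(2e)$, Eq. 16 and Hölder's inequality give

$$\|f-g\|_{L^p(I)}\ge1-CN^{-1/2}.$$

This contradicts the choice of the sequence and completes the proof of Theorem 1.

### 3.4 SMOOTH TRAJECTORIES

Fix a small $\epsilon>0$, and let $f\in\mathcal S_p^r$ with $p\in\{2,\infty\}$. Its derivatives of order less than $r$ at $\pm1$ are bounded in terms of $r$. Continue $f$ on each side by its Taylor polynomial of degree $r-1$. Multiply by $\chi(t/L)$, where $\chi$ is now a smooth compactly supported cutoff equal to 1 on $I$. Outside $I$, the $r$-th derivative of the product is $O(1/L)$ and is supported on a set of length $O(L)$. For a fixed large $L$, the extension satisfies $\|f^{(r)}\|_p\le1+\epsilon$ and $\|f\|_p\le C$ on $\mathbb R$.

By the Favard–Akhiezer–Krein theorem on the line [2], a bounded $f$ is uniformly within $K_rW^{-r}\|f^{(r)}\|_\infty$ of a function with spectrum in $[-W,W]$. In $L^2$, Fourier truncation gives the corresponding bound with constant 1. Take $W=(1-\epsilon)N_*$ and apply Theorem 1(a), whose cost bound absorbs the constant $C$. This proves both upper bounds in Theorem 3.

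Conversely, take $f$ from Theorem 1(b), and let $W=(1+\epsilon)N_*$. By Bernstein's inequality, $W^{-r}f\in\mathcal S^r_p$. Since $W^r\le e^{\sqrt{N_*}}$ eventually, we get $\mathcal E_{r,p}\ge(1-\epsilon)W^{-r}$.

It remains to obtain the constant $K_r$ from a single target that works against all banks. Put $N=(1+\epsilon)N_*$, $W=(1+12\epsilon^2)N$ and $A=K_rW^{-r}$. Take the Euler spline $f\in\mathcal S^r_\infty$ with $\|f\|_\infty=A$ and $f(t_j)=(-1)^jA$ at $t_j=j\pi/W$ [2]. Let $g$ be an output of any bank, of cost at most $M$. We may assume $g\ne0$ and $\|f-g\|_\infty\le A$. Then $g_1=g/(2A)$ is bounded by 1 on $I$. We claim that

$$|g_1(\cos(\theta+is))|\le e^{N\sinh s}\qquad(\theta\in\mathbb R,\ 0\le s\le1).\tag{17}$$

Suppose first that $N_*=N_M$. We use a majorant of Akhiezer–Levin type (see [7]). In the upper half-plane put

$$v(z)=\operatorname{Im}\int_0^z\sqrt{\frac{N^2-\Omega^2t^2}{1-t^2}}\,dt,$$

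with the root positive on $(-1,1)$, and extend it by $v(\bar z)=v(z)$. This function is 0 on $I$, equals $N\Phi(\Omega/N)$ on the real rays $|x|\ge N/\Omega$, and is harmonic elsewhere. It equals $\Omega|y|+O(1)$ at infinity. Moreover,

$$N\Phi(\Omega/N)\ge(1+\epsilon)\log M\ge\log(M/(2A)),$$

because $\log M=N_*\Phi(\Omega/N_*)\ge cN_*$. Thus $\log|g_1|-v$ is bounded above, and is nonpositive on $I$ and on the rays. By the maximum principle it is nonpositive everywhere. At $z=\cos(\theta+is)$, Eq. 5 gives

$$|\partial_sv|=\big|\operatorname{Re}\sqrt{N^2-\Omega^2z^2}\big|\le N\cosh s.$$

Integrating in $s$ proves Eq. 17.

Otherwise $\Omega=o(N_*)$ and, by Eq. 4, $g$ has $q\le2n\le N_*$ exponential terms. Tijdeman's inequality [14] states that, for such a sum and $0<\rho<R$,

$$\max_{|z|\le R}|g|\le q\,(R/\rho)^{q-1}e^{\Omega(R+\rho)}\max_{|z|\le\rho}|g|.$$

The function $m(s)=\log\max_\theta|g_1(\cos(\theta+is))|$ is convex, with $m(0)\le0$. Choose $\rho=\sinh s_0$ and $R=\cosh(s_0+1)$, where $s_0\ge1$ is fixed and so large that $\log(R/\rho)\le1+\epsilon/2$. Eventually $m(s_0+1)-m(s_0)\le N$. Convexity gives $m(s)\le Ns$ for $0\le s\le1$, which again proves Eq. 17.

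We finish with a localized residue argument, of a kind also used in Tao's local Bernstein theory [13]. Choose $d\in[\epsilon,2\epsilon]$ with $\cos Wd=0$. On the boundary of the square $|x|,|y|\le d$, Eq. 17 gives $|g_1(z)|\le e^{N(1+d^2)|y|}$, while $|\sin Wz|\ge e^{W|y|}/4$. Since $W\ge N(1+3d^2)$, on this boundary

$$\left|\frac{g_1(z)e^{-Ndz^2}}{\sin Wz}\right|\le4e^{-Nd^2|y|-Ndx^2}\le4e^{-Nd^3}.$$

The residue theorem yields

$$\sum_{|t_j|<d}(-1)^je^{-Ndt_j^2}g_1(t_j)=o(1).$$

The weights $e^{-Ndt_j^2}$ sum to at least 1, so the weighted mean of $(-1)^j(f-g)(t_j)$ is $A(1+o(1))$. Hence $\|f-g\|_\infty\ge A(1-o(1))$. Letting $\epsilon\to0$ proves Theorem 3.

## 4 CONCLUSION

The reach of an optimal bank of slow oscillators is described by one frequency $N_*$, computed from its size, band and coefficient budget. The quantiles of a nearly optimal measure in Eq. 2 give frequencies that attain it asymptotically. In a narrow band, size and budget act as separate limits and $N_*\sim\min(2n,N_M)$. In a wider band, larger coefficients can replace a fixed fraction of the oscillators.

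Some questions remain. What is the closed form of $\nu$ when $\beta\operatorname{artanh}\beta<1$? When $\Omega$ is comparable to $N_*$ and $N_*<N_M$, we have located the uniform Sobolev constant only between 1 and $K_r$. What is its value? In that same regime, how much is gained by unpaired complex frequencies, or by adapting the frequencies to the target?

**References**

[1] B. Adcock and D. Huybrechs. On the resolution power of Fourier extensions for oscillatory functions. *Journal of Computational and Applied Mathematics*, 260:312–336, 2014.

[2] N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

[3] P. Baldi and K. Hornik. Universal approximation and learning of trajectories using oscillators. In *Advances in Neural Information Processing Systems 8*, 1996.

[4] M. V. Berry. Faster than Fourier. In *Quantum Coherence and Reality*, pages 55–65. World Scientific, 1994.

[5] A. Bonami and A. Karoui. Spectral decay of time and frequency limiting operator. *Applied and Computational Harmonic Analysis*, 42:1–20, 2017.

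[6] F. Colombo, I. Sabadini and D. C. Struppa. On the approximation of Weierstrass function via superoscillations. arXiv:2603.05580, 2026.

[7] A. Eremenko and P. Yuditskii. Comb functions. *Contemporary Mathematics*, 578:99–118, 2012.

[8] P. J. S. G. Ferreira and A. Kempf. Superoscillations: faster than the Nyquist rate. *IEEE Transactions on Signal Processing*, 54:3732–3740, 2006.

[9] S. D. Fisher and C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Mathematical Journal*, 47:789–801, 1980.

[10] L. L. Helms. *Introduction to Potential Theory*. Wiley, 1969.

[11] H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell System Technical Journal*, 41:1295–1336, 1962.

[12] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[13] T. Tao. Local Bernstein theory, and lower bounds for Lebesgue constants. arXiv:2603.21453, 2026.

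[14] R. Tijdeman. On the number of zeros of general exponential polynomials. *Indagationes Mathematicae*, 33:1–7, 1971.
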